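# SOLVABLE NONCONVEX QUADRATIC REFORMULATIONS: A TANGENT CONE CHARACTERIZATION AND A POLYNOMIAL-SIZE PROGRAM FOR MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact reformulations of 0-1 problems as quadratic programs whose linear constraints are fixed and whose objective depends affinely on the data. Such a reformulation is called solvable if all its KKT points are globally optimal. We prove that a family of 0-1 polytopes, each given with one vertex, has an efficiently constructible solvable reformulation if and only if its tangent cones at vertices have efficiently constructible linear extended formulations. In particular, perfect matching has a solvable nonconvex reformulation of polynomial size, although every convex quadratic one has exponential size. On the other side, solvable reformulations of the general mixed integer quadratic problem in $n$ variables need $1.5^{n-1}$ inequalities. For max-cut, no reformulation of size $2^{n^{o(1)}}$ guarantees a constant ratio above $1/2$ at all KKT points. The lower bounds use no complexity assumption.

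## 1. Introduction

We start from the mixed integer quadratic programming problem (MQP)

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in[0,1]^n,\quad x_i\in\{0,1\}\ \text{ for } i\in I. \tag{1}$$

A classical approach replaces the objective by an equivalent convex one [3]. Tian and Lu [18] observed that convexity is more than a local method needs. Under a copositivity condition, they obtained a nonconvex reformulation with a unique local minimizer, and they proposed such reformulations as a source of new solvable subclasses. Nonconvex reformulations have since been used to strengthen branch-and-bound [13].

This raises two questions. Can a nonconvex reformulation solve a class for which every convex reformulation is large, even when extra variables and constraints are allowed? If so, which classes can it solve?

These questions need a restriction on how the data are used, since otherwise the reformulation could contain the answer. We adopt the restriction from the theory of extended formulations: the constraints are fixed, the objective is affine in the data, and the optimal value is preserved. The multipliers in [18] are computed separately for each instance, so that procedure falls outside this model. What we keep is its notion of solvability.

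The convex side is well understood. Following Yannakakis [21], Fiorini et al. [8] proved exponential lower bounds for linear formulations of 0-1 quadratic programming, and Rothvoss [14] proved one for perfect matching. Ventura and Eisenbrand [19] showed that the tangent cone of the perfect matching polytope at a *given* vertex has a small formulation. Walter and Weltge [20] studied such cones further. These formulations test one solution for optimality, and they change with that solution.

On the nonconvex side, finding a local minimizer of a quadratic program is NP-hard [1]. Fearnley et al. [7] simulated piecewise linear circuits by quadratic programs to prove that finding a KKT point is CLS-complete. Levin, Kileel and Boumal [12] used tangent cones to characterize the smooth parametrizations that preserve stationary points, and our necessary condition is an argument of the same kind. Other ways around the linear lower bounds encode the input bits of an algorithm in the objective [2] or use Minkowski differences [22].

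We answer both questions within the model above.

* **Characterization (Theorem 3.1).** For 0-1 polytopes with a known vertex, efficient solvable reformulations exist exactly when the tangent cones have efficient linear formulations. The main step glues exponentially many such formulations into one small quadratic program without creating a nonoptimal KKT point.
* **Separation (Theorem 5.1).** Perfect matching, a subclass of (1) with fixed $Q$, has a solvable reformulation of polynomial size with polynomially bounded coefficients. Gradient projection solves it to accuracy $\varepsilon$ in a number of steps polynomial in $n$, $1/\varepsilon$ and the initial gap. Convex quadratic reformulations need size $2^{\Omega(n)}$.
* **Limits (Corollary 1 and Theorem 3.2).** The general problem (1) needs exponential size. For max-cut, no reformulation of size $2^{n^{o(1)}}$ improves the constant $1/2$ that the multilinear formulation guarantees at KKT points.

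To our knowledge, no exact polynomial-size quadratic program for matching with only optimal KKT points was known.

Section 2 defines reformulations and relates them to tangent cones. Section 3 states the solvable condition and proves the lower bounds. Section 4 gives the construction, and Section 5 applies it to matching.

We use the following notation. The tangent cone of a polyhedron $Y$ at $y$ is $T_Y(y)$. For a vertex $v$ of the polytope $P$ under study, $T_v=T_P(v)$. An extended formulation of a polyhedron $R$ is a linear system whose solution set has $R$ as an affine image, and $\operatorname{xc}(R)$ is the least number of inequalities in such a system. In a graph, $\delta(U)$ is the set of edges with exactly one end in $U$, and $x(A)=\sum_{e\in A}x_e$.

## 2. Quadratic reformulations and tangent cones

Let $P\subseteq\mathbb R^d$ be a 0-1 polytope and let $V(\theta)=\min_{x\in P}\theta^Tx$. The vector $\theta$ collects the data that vary within the class. By scaling, it suffices to treat $\|\theta\|_1<1$.

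**Definition 2.1.** A *reformulation* of $P$ consists of a polyhedron $Y$, a function $q$ and a map $\varphi$ into $\mathbb R^d$, both of degree at most two, such that for every $\|\theta\|_1<1$ the problem

$$\min\ F_\theta(y)=q(y)+\theta^T\varphi(y)\quad\text{s.t.}\quad y\in Y \tag{2}$$

has an optimal solution and optimal value $V(\theta)$. Its *size* is the number of inequalities defining $Y$. It is *convex* if all these $F_\theta$ are convex. It is *solvable* if, for all these $\theta$, every KKT point of (2) is globally optimal.

As usual, $y\in Y$ is a KKT point if $\nabla F_\theta(y)^T(y'-y)\ge0$ for all $y'\in Y$. Every reformulation contains an inner approximation of each tangent cone of $P$.

**Lemma 2.2.** *Consider a reformulation of size $m$ and a vertex $v$ of $P$. There is $y_v\in Y$ with $q(y_v)=0$ and $\varphi(y_v)=v$. For any such point, the cone*

$$S_v=\{D\varphi(y_v)e:\ e\in T_Y(y_v),\ \nabla q(y_v)^Te=0\} \tag{3}$$

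*satisfies $\operatorname{xc}(S_v)\le m$ and $S_v\subseteq T_v$. If $\theta$ is nonnegative on $S_v$, then $y_v$ is a KKT point of $F_{\tau\theta}$ for all small $\tau>0$.*

**Proof.** Choose $\|\theta\|_1<1$ for which $v$ is the unique minimizer over $P$, and let $y_v$ solve (2). The affine function $\theta'\mapsto F_{\theta'}(y_v)-\theta'^Tv$ is nonnegative near $\theta$ and vanishes at $\theta$. It therefore vanishes identically, which gives $q(y_v)=0$ and $\varphi(y_v)=v$.

The bound on $\operatorname{xc}(S_v)$ follows from (3). If $\|\theta\|_1<1$ and $\theta$ is nonnegative on $T_v$, then $y_v$ is optimal for (2). Its KKT condition shows that $\theta$ is nonnegative on $S_v$. Hence $S_v\subseteq T_v$. The case $\theta=0$ also gives $\nabla q(y_v)^Te\ge0$ on $T_Y(y_v)$.

Now let $\theta$ be nonnegative on $S_v$, and fix finitely many generators $e$ of $T_Y(y_v)$. If $\nabla q(y_v)^Te>0$, then $\nabla F_{\tau\theta}(y_v)^Te>0$ for small $\tau$. Otherwise $\nabla F_{\tau\theta}(y_v)^Te=\tau\theta^TD\varphi(y_v)e\ge0$. $\square$

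**Theorem 2.3.** *Consider a reformulation of $P$ of size $m$.*

1. *If it is convex, then $m\ge\operatorname{xc}(P)$.*
2. *If it is solvable, then $S_v=T_v$, and hence $m\ge\operatorname{xc}(T_v)$, for every vertex $v$.*
3. *The conclusion of part 2 also holds if $\varphi$ is affine and every local minimizer of every problem (2) is global.*

**Proof.** For part 1, let $Z=\{y\in Y:q(y)=0\}$. This is the optimal set of a convex quadratic program, so it is the intersection of $Y$ with an affine subspace. On $Z$, both $\theta^T\varphi$ and $-\theta^T\varphi$ are convex, so $\varphi$ is affine there. Since $\theta^T\varphi(y)\ge V(\theta)$ on $Z$, we have $\varphi(Z)\subseteq P$. The convex set $\varphi(Z)$ contains all vertices by Lemma 2.2, so it equals $P$.

For part 2, let $\theta$ be nonnegative on $S_v$. For small $\tau>0$, the point $y_v$ is a KKT point of $F_{\tau\theta}$ and hence optimal. Thus $\theta^Tv=V(\theta)$, and $\theta$ is nonnegative on $T_v$. This proves $T_v\subseteq S_v$.

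For part 3, the dual cone of $S_v$ has nonempty interior, because $T_v$ is pointed. It suffices to treat $\theta$ in this interior. Put $F=F_{\tau\theta}$ with $\tau>0$ small. Each generator $e$ of $T_Y(y_v)$ satisfies either $\nabla F(y_v)^Te>0$ or $D\varphi\, e=0$. Write a feasible point near $y_v$ as $y_v+e_0+e_1$, where $e_1$ is a combination of generators of the first kind and $e_0$ of the second kind, with small nonnegative coefficients. Then $y_v+e_0\in Y$, and $F(y_v+e_0)\ge F(y_v)$ because $q\ge0$ on $Y$. Adding $e_1$ does not decrease $F$, by the mean value theorem and the continuity of $\nabla F$. So $y_v$ is a local minimizer, and we conclude as in part 2. $\square$

A convex reformulation must therefore describe the whole polytope, whereas a solvable one must describe each tangent cone.

## 3. Solvable conditions

Consider a family of 0-1 polytopes, each specified by an input string of length at least $d$. Running times refer to this length. We assume that one vertex of each polytope can be found in polynomial time.

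A reformulation of the family is *efficient* if rational data for $(Y,q,\varphi)$ can be computed in polynomial time, and if a point $y_v$ as in Lemma 2.2 can be computed in polynomial time from any given vertex $v$.

**Condition 1. (Tangent Cone Condition)** Given a vertex $v$, an extended formulation of $T_v$ can be computed in polynomial time.

**Theorem 3.1.** *For such a family, the following statements are equivalent.*

* *(a) The Tangent Cone Condition holds.*
* *(b) There is an efficient solvable reformulation.*
* *(c) There is an efficient solvable reformulation in which $\varphi$ is a coordinate projection.*
* *(d) There is an efficient reformulation in which $\varphi$ is affine and every local minimizer is global.*

Clearly (c) implies (b) and (d). Each of these implies (a), by Theorem 2.3 and the explicit formula (3). Section 4 proves that (a) implies (c). We first draw the negative consequences.

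Let $\mathrm{COR}_n$ be the convex hull of the vectors $(x_ix_j)_{i\le j}$ with $x\in\{0,1\}^n$. When $Q$ has zero diagonal, problem (1) has a binary optimal solution for every $I$. Any reformulation covering all instances of (1) thus restricts to one of $\mathrm{COR}_n$.

**Corollary 1.** *For $n\ge2$, every solvable reformulation of $\mathrm{COR}_n$ has size at least $1.5^{n-1}$.*

**Proof.** Intersect $T_0$ with the equations $X_{nn}=1$ and $X_{in}=X_{ii}$ for $i<n$. The latter equations exclude every nonzero generator with $x_n=0$, so the section is a copy of $\mathrm{COR}_{n-1}$. Kaibel and Weltge [10] proved $\operatorname{xc}(\mathrm{COR}_{n-1})\ge1.5^{n-1}$. Now apply Theorem 2.3. $\square$

One might settle for KKT points that are approximately optimal. Let $\mathrm{CUT}_n$ be the cut polytope of the complete graph, and let $\operatorname{mc}(\omega)$ be the maximum cut value for weights $\omega\ge0$. The multilinear reformulation has $Y=[0,1]^n$, $q=0$ and $\varphi_{ij}=y_i+y_j-2y_iy_j$. Testing the KKT condition against the center of the cube shows that each KKT point has cut value at least half the total weight. This ratio cannot be improved by a small reformulation.

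**Theorem 3.2.** *For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for large $n$. Every reformulation of $\mathrm{CUT}_n$ of size at most $2^{n^\beta}$ admits nonzero weights $\omega\ge0$, $\|\omega\|_1<1$, and a KKT point $y$ of $F_{-\omega}$ with*

$$-F_{-\omega}(y)<(\tfrac12+\varepsilon)\operatorname{mc}(\omega).$$

**Proof.** We use the following theorem of Kothari, Meka and Raghavendra [11]. For each $\eta\in(0,1)$ there is $\beta'>0$ such that, for large $n$, every polytope $R$ with $\mathrm{CUT}_n\subseteq R\subseteq[0,1]^d$ and $\operatorname{xc}(R)\le2^{n^{\beta'}}$ admits nonzero $\omega\ge0$ with $\max_R\omega^Tx\ge(2-\eta)\operatorname{mc}(\omega)$.

Put $\alpha=\frac12+\varepsilon$, take $\eta$ small in terms of $\varepsilon$, and let $\beta=\beta'/2$. Suppose a reformulation of size $m\le 2^{n^\beta}$ has no such weights and KKT point. Then, for every cut $v$,

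$$\alpha\,\mathrm{CUT}_n\subseteq v+S_v-\mathbb R^d_+.$$

Indeed, a separating vector $\omega$ would be nonnegative, would be nonpositive on $S_v$, and would satisfy $\omega^Tv<\alpha\operatorname{mc}(\omega)$. Lemma 2.2 would make $y_v$ a KKT point for a small multiple of $-\omega$.

Label the nodes by distinct vectors of $\mathbb F_2^k$, where $2^k<2n$. The linear functionals give a family $\mathcal V$ of fewer than $2n$ cuts, and each edge lies in half of them. Define

$$R=\{x\in[0,1]^d:\ \alpha x\in v+S_v-\mathbb R_+^d\ \text{ for all }v\in\mathcal V\}.$$

Then $R\supseteq\mathrm{CUT}_n$ and $\operatorname{xc}(R)\le2n(m+d)+2d$. Take the weights given by [11], scaled to total weight one. Since $\max_R\omega^Tx\le1$ and $\operatorname{mc}(\omega)\ge\frac12$,

$$\operatorname{mc}(\omega)\le\tfrac12+\eta,\qquad \max_R\omega^Tx\ge1-\eta.$$

Choose $v\in\mathcal V$ with $\omega^Tv\ge\frac12$. We make $v$ a maximum cut by adding a little weight.

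Let $G(U)=\sum_{e\in\delta(U)}\omega_e(1-2v_e)$ be the gain from switching the sides of the nodes in $U$. Take numbers $p_U\ge0$ with $\sum_{U\ni i}p_U\le1$ for each node $i$. Switch each $U$ an independent Poisson number of times, with mean $\tau p_U$. Edge $e$ changes status with probability $(1-\exp(-2\tau\lambda_e))/2$, where $\lambda_e=\sum_{U:e\in\delta(U)}p_U\le2$. This probability is within $4\tau^2$ of $\tau\lambda_e$. No outcome gains more than $\eta$, so

$$\tau\sum_Up_UG(U)-4\tau^2\le\eta.$$

With $\tau=\sqrt\eta/2$ we get $\sum_Up_UG(U)\le4\sqrt\eta$. Linear programming duality now gives node weights $\mu\ge0$ with $\sum_i\mu_i\le4\sqrt\eta$ and $\mu(U)\ge G(U)$ for all $U$.

Pick one anchor node on each side of $v$. Add weight $\mu_i$ to the edge from each node $i$ to the opposite anchor, and add $\sum_i\mu_i$ to the edge between the anchors. Call the new weights $\omega'$. Switching a set that separates the anchors loses at least $\sum_i\mu_i$ of the added weight. Any other set may be complemented so that it contains neither anchor, and switching such a set $U$ loses $\mu(U)$. Hence $v$ is a maximum cut for $\omega'$, and $\omega'$ is nonpositive on $S_v\subseteq T_v$. For $x\in R$ it follows that

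$$\alpha\,\omega^Tx\le\alpha\,\omega'^Tx\le\omega'^Tv\le\tfrac12+\eta+8\sqrt\eta.$$

Thus $\alpha(1-\eta)\le\frac12+\eta+8\sqrt\eta$, which is false for small $\eta$. $\square$

**Remark 1.** The proofs of Corollary 1 and Theorem 3.2 use only the differentiability of $q$ and $\varphi$. Both bounds therefore hold for arbitrary differentiable $q$ and $\varphi$.

## 4. Construction of solvable reformulations

We represent $P$ by a convex exact penalty function. Near each point, this function is determined by the tangent cone at one vertex. A circuit inside the quadratic program selects that vertex and switches on the inequalities of its cone. The main difficulty is to let the selection change without creating KKT points.

Suppose that

$$P=\{x\in X:\ g_i(x)\ge0\text{ for all }i\},$$

where $X\subseteq[0,1]^d$ is an explicitly given polytope and the $g_i$ are finitely many affine functions with integer coefficients. There may be exponentially many $g_i$. Suppose also that we know a rational point $\bar x\in X$ and an integer $H\ge1$ with

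$$\|\nabla g_i\|_1\le H,\qquad 1/H\le g_i(\bar x)\le H. \tag{4}$$

Define

$$f(x)=\max\Big\{0,\ \max_i\frac{-g_i(x)}{g_i(\bar x)}\Big\}.$$

For a vertex $v$, define $f_v$ by the same formula using only those $i$ with $g_i(v)=0$. These functions are convex and $H^2$-Lipschitz in the maximum norm, and $0\le f_v\le f\le H^2$ on $X$.

For $x\in X$ and $s\ge f(x)$, the point $p(x,s)=(x+s\bar x)/(1+s)$ lies in $P$ and satisfies $\|p(x,s)-x\|_\infty\le s$. Hence

$$V(\theta)\le\theta^Tp(x,s)\le\theta^Tx+\|\theta\|_1\,s. \tag{5}$$

Let $h$ be the largest power of $1/2$ with $2(d+1)H^3h<1$.

**Lemma 4.1.** *Let $x^0\in X$. Write $p^0=p(x^0,f(x^0))$ as a convex combination of at most $d+1$ vertices, and let $v$ have the largest weight. Then $f_v(x)=f(x)$ for all $x\in X$ with $\|x-x^0\|_\infty\le h$.*

**Proof.** This is clear if $f(x)=0$. Otherwise let $i$ attain the maximum defining $f(x)$. The Lipschitz bounds give $f(x^0)+g_i(x^0)/g_i(\bar x)\le2H^2h$, so $g_i(p^0)\le2H^3h$. Since $g_i\ge0$ on $P$, we get $0\le g_i(v)\le2(d+1)H^3h<1$. The integer $g_i(v)$ is therefore zero. $\square$

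We next describe all the functions $f_v$ by one linear system.

**Definition 4.2.** A *switched system* consists of a polytope $\Omega$ of points $(x,s,w)$ with $x\in X$ and $s\ge0$, affine functions $\ell_j$ with $\ell_j\le1$ on $\Omega$, a number $M\ge1$, and an index set $J_v$ for each vertex $v$, such that:

* (S1) For every $x\in X$ and every $v$, some point $(x,f(x),w)\in\Omega$ has $\ell_j\le0$ for all $j\in J_v$.
* (S2) If $\sigma\ge0$ and a point $(x,s,w)\in\Omega$ has $\ell_j\le\sigma$ for all $j\in J_v$, then $f_v(x)\le s+M\sigma$.

Assume for now that we have a switched system, and that both the map $v\mapsto J_v$ and linear optimization over $P$ take polynomial time.

A *max circuit* is a sequence of gates $z_l=\max\{a_l,b_l\}$, $l=1,\dots,N$, where $a_l,b_l$ are affine functions of $x$ and the earlier gates. As in [7], we enforce the gates by quadratic terms. We impose $z_l\ge a_l$ and $z_l\ge b_l$, and put

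$$\rho_l=\sqrt{(z_l-a_l)(z_l-b_l)}.$$

Solving for $z_l$ gives

$$z_l=\frac{a_l+b_l}2+\sqrt{\Big(\frac{a_l-b_l}2\Big)^2+\rho_l^2}, \tag{6}$$

a smoothed maximum familiar from complementarity problems [4]. Thus the feasible pairs $(x,z)$ correspond bijectively to the pairs $(x,\rho)\in X\times\mathbb R_+^N$, and $\rho=0$ is exact evaluation. The right side of (6) is 1-Lipschitz in $(a_l,b_l)$ for the maximum norm, and it is 1-Lipschitz in $\rho_l$.

**Lemma 4.3.** *One can construct in polynomial time a max circuit with final gates $r_{kj}=\max\{0,u_{kj}\}$, for $k=0,\dots,d$ and all $j$, that feed no other gate. The exact values $u_{kj}(x)$ of their inputs satisfy:*

* *(C1) For every $x\in X$ and every $k$, there is a vertex $v$ with $u_{kj}(x)\ge2$ for all $j\notin J_v$.*
* *(C2) For every $x\in X$, there are $k$ and $v$ with $f_v(x)=f(x)$ and $u_{kj}(x)\le-3$ for all $j\in J_v$.*

*All $z_l,a_l,b_l$ are $\Gamma$-Lipschitz functions of $(x,\rho)$ in the maximum norm, for an integer $\Gamma$ bounded by a polynomial in $H$, $d$ and $N$.*

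**Proof.** We use $d+1$ shifted grids, in the spirit of the sampling in [5]. Write $h=2^{-L}$ and $\eta=h/(2d+2)$. For each $k$ and each coordinate $x_i$, compute

$$t_0=x_i+2k\eta-1,\qquad t_{\nu+1}=2\max\{t_\nu,-t_\nu\}-1\quad(0\le\nu<L).$$

The signs of $t_0,\dots,t_L$ form the Gray code of the grid interval of length $h$ that contains $t_0\in[-1,1]$. Each linear piece of $t_\nu$ has slope $\pm2^\nu$ and contains a zero in $h\mathbb Z$. Hence $|t_\nu|\ge\operatorname{dist}(t_0,h\mathbb Z)$. For a fixed coordinate, this distance is less than $\eta$ for at most one $k$. So for some $k$, all the computed numbers have absolute value at least $\eta$.

For fixed $k$, each sign pattern names a closed cube of side $h$. If the cube meets $X$, choose a point $x^0$ in the intersection by linear programming, and let $v$ be the vertex of Lemma 4.1. Otherwise let $v$ be a fixed vertex. Computing $f(x^0)$ and the convex combination takes polynomial time, by the equivalence of optimization and separation and the algorithmic Carathéodory theorem [9, Chapter 6]. We can therefore build a Boolean circuit of AND, OR and NOT gates which reads the sign pattern and outputs, for each $j$, the truth value of "$j\notin J_v$".

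Evaluate this Boolean circuit on the real numbers $t_\nu$ themselves, replacing AND, OR and NOT by minimum, maximum and negation. Positive numbers represent true. Since $\min\{a,b\}=-\max\{-a,-b\}$, this is a max circuit. Call its outputs $o_{kj}$, and set

$$u_{kj}=2+5o_{kj}/\eta.$$

If no input is zero, the outputs have the signs of the Boolean evaluation. Each output also equals some input up to sign. For the shift $k$ found above, this gives $o_{kj}\le-\eta$ for $j\in J_v$, and Lemma 4.1 yields (C2).

For (C1), replace any zero inputs by tiny positive numbers. By continuity, negative outputs remain negative. Their indices therefore lie in the set $J_v$ of the resulting sign pattern.

Finally, by (6), each $t_\nu$ is $(3/h)$-Lipschitz in $(x,\rho)$, and each Boolean gate adds at most one to this constant. So $\Gamma=1+5(3/h+N)/\eta$ suffices. $\square$

Put $K=(M+H^2)\Gamma^2$. Our reformulation has variables $y=(x,s,\sigma,w^0,\dots,w^d,z)$, where $z$ includes the $r_{kj}$:

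$$\begin{aligned}\min\quad&\theta^Tx+s+M\sigma+K\sum_{l=1}^N(z_l-a_l)(z_l-b_l)\\ \text{s.t.}\quad&(x,s,w^k)\in\Omega&&\text{for all }k,\\&\ell_j(x,s,w^k)\le\sigma+r_{kj}&&\text{for all }k,j,\\&z_l\ge a_l,\quad z_l\ge b_l&&\text{for all }l,\\&0\le\sigma\le1.\end{aligned} \tag{7}$$

Thus $\varphi(y)=x$ and $q(y)=s+M\sigma+K\|\rho\|_2^2$. The next theorem shows that every nonoptimal point has a descent direction, with a quantitative bound.

**Theorem 4.4.** *Problem (7) is a solvable reformulation of $P$, and $q(y)\ge f(x)$ at every feasible point. Moreover, let $\|\theta\|_1<1$, let $y$ be feasible, and put*

$$\Delta=\min\{1,F_\theta(y)-V(\theta)\},\qquad C=9KN\Gamma^2.$$

*There is a feasible $y'$ with $\|z'-z\|_\infty\le2$ and*

$$\nabla F_\theta(y)^T(y-y')\ge\frac{\Delta^2}{4C}. \tag{8}$$

**Proof.** Call $\rho$ *small* if $\|\rho\|_\infty\le1/\Gamma$. In that case each $u_{kj}$ is within one of its exact value. We first establish two facts for small $\rho$.

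First, every $(x,\rho)$ with $x\in X$ and $\rho$ small extends to a feasible point $y(x,\rho)$ with $s=f(x)$ and $\sigma=0$. To see this, take for each $k$ the vertex $v$ from (C1) and the point $w^k$ from (S1). For $j\in J_v$ we have $\ell_j\le0\le r_{kj}$. For the other $j$ we have $\ell_j\le1\le u_{kj}\le r_{kj}$. Hence

$$q(y(x,\rho))=f(x)+K\|\rho\|_2^2. \tag{9}$$

Second, let $y$ be any feasible point with $\rho$ small. Take $k,v$ from (C2), and let $O$ be the set of gates $r_{kj}$ with $j\in J_v$. These gates have $u_{kj}\le-2$, so their terms in $\|\rho\|_2^2$ satisfy $r_{kj}(r_{kj}-u_{kj})\ge2r_{kj}$. By (S2),

$$f(x)=f_v(x)\le s+M\sigma+M\sum_{j\in J_v}r_{kj}.$$

Let $\hat\rho$ be $\rho$ with its entries in $O$ replaced by zero. Since $K\ge M$,

$$q(y)\ge f(x)+K\|\hat\rho\|_2^2. \tag{10}$$

If $\rho$ is not small, then $q(y)\ge K/\Gamma^2\ge H^2\ge f(x)$. So $q(y)\ge f(x)$ always holds, and (5) gives $F_\theta(y)\ge V(\theta)$. Equality holds at $y(v^*,0)$ for an optimal vertex $v^*$. Thus (7) is a reformulation.

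Fix $0<t\le1/\Gamma$. We construct a feasible $y'$ with

$$F_\theta(y')\le F_\theta(y)-t\Delta. \tag{11}$$

Whenever we raise $\sigma$ below, we cap it at one. The cap does not affect feasibility, because $\ell_j\le1$ and $r_{kj}\ge0$.

*Case 1: $\rho$ is not small.* Lower an entry $\rho_l>1/\Gamma$ by $t$, and recompute $z$ from (6). Every gate changes by at most $\Gamma t$, so raising $\sigma$ by $\Gamma t$ restores feasibility. The objective decreases by at least $Kt/\Gamma-M\Gamma t\ge t$.

*Case 2: $\rho$ is small and some gate in $O$ has $r_{kj}>t$.* Lower this gate by $t$ and raise $\sigma$ by $t$. Since $u_{kj}\le-2$, the objective decreases by at least $(2K-M)t\ge t$.

*Case 3: $\rho$ is small and all gates in $O$ are at most $t$.* Take

$$y'=y\big((1-t)x+tv^*,\ (1-t)\hat\rho\big).$$

By (9), (10) and the convexity of $f$,

$$F_\theta(y')\le(1-t)\big(\theta^Tx+f(x)+K\|\hat\rho\|_2^2\big)+tV(\theta)\le(1-t)F_\theta(y)+tV(\theta).$$

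Passing from $\rho$ to $\hat\rho$ only sets the gates in $O$ to zero, which changes them by at most $t$. The remaining move changes $(x,\hat\rho)$ by at most $t$ in the maximum norm.

In all three cases (11) holds and $\|z'-z\|_\infty\le2\Gamma t\le2$. Also, every factor $z_l-a_l$ or $z_l-b_l$ changes by at most $3\Gamma t$. The second-order term in the expansion of $F_\theta(y')$ at $y$ is therefore at most $Ct^2$ in absolute value. Hence

$$\nabla F_\theta(y)^T(y-y')\ge t\Delta-Ct^2.$$

If $\Delta>0$, take $t=\Delta/(2C)$ to get (8). If $\Delta=0$, take $y'=y$. At a KKT point the left side of (8) is nonpositive, so $\Delta=0$. $\square$

It remains to supply the assumed data under Condition 1.

**Proof of Theorem 3.1, (a) implies (c).** We first optimize over $P$. Given a vertex $v$, intersect $T_v$ with the hyperplane $\sum_i(1-2v_i)e_i=1$. Every vertex of this section has the form $(v'-v)/\|v'-v\|_1$ for a vertex $v'$ of $P$. Lexicographic linear programming over the section therefore either proves $v$ optimal or finds a better vertex $v'$. For 0-1 polytopes with a known vertex, polynomial-time augmentation implies polynomial-time optimization [17].

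By [9, Chapter 6] we can now compute affinely independent vertices spanning $\operatorname{aff}P$. Let $\bar x$ be their average, let $X=\operatorname{aff}P\cap[0,1]^d$, and let the $g_i$ define the facets of $P$. The standard bounds on facet coefficients give (4) with $H$ of polynomial bit length.

For $x\in X$ and $s\ge0$, we have $f_v(x)\le s$ exactly when $(x-v)+s(\bar x-v)\in T_v$. By Condition 1, this is equivalent to the existence of $w'$ with

$$A^v\xi\le0,\qquad \xi=(x,s,w',1),$$

where the integer matrix $A^v$ is computable in polynomial time. Pad these matrices to a common format. By Cramer's rule, there is $B\ge H^2$ of polynomial bit length such that, for $s=f(x)$, a solution with $\|\xi\|_\infty\le B$ always exists.

Write $A^v_{ab}=\sum_\nu\pi_\nu\beta^v_{ab\nu}$, where the $\pi_\nu$ form a fixed list of signed powers of two and $\beta^v_{ab\nu}\in\{0,1\}$. Introduce variables $\zeta_{ab\nu}$, put $w=(w',\zeta)$, and define $\Omega$ by

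$$x\in X,\quad s\ge0,\quad\|\xi\|_\infty\le B,\quad\|\zeta\|_\infty\le B,\quad\sum_{b,\nu}\pi_\nu\zeta_{ab\nu}\le0\ \text{ for all }a.$$

The functions $\ell_j$ are the pairs $\pm(\zeta_{ab\nu}-\xi_b)/(2B)$ and $\pm\zeta_{ab\nu}/(2B)$. The set $J_v$ contains the first pair if $\beta^v_{ab\nu}=1$, and the second pair otherwise.

The choice $\zeta_{ab\nu}=\beta^v_{ab\nu}\xi_b$ proves (S1). Under the hypothesis of (S2), each row of $A^v\xi\le0$ is violated by at most $2^{\mathrm{poly}}\sigma$. Hoffman's error bound [15, Chapter 10] gives an exact solution, with $x\in X$ and $s\ge0$, within distance $2^{\mathrm{poly}}\sigma$. Since $f_v$ is $H^2$-Lipschitz, (S2) holds with $M$ of polynomial bit length.

Theorem 4.4 now applies, and (7) is constructed in polynomial time. The point $y_v=y(v,0)$ is found by evaluating the circuit and solving linear programs for the $w^k$. $\square$

## 5. Algorithm and examples

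Inequality (8) also controls a standard local method.

**Algorithm 1.** Gradient projection for problem (7).

Step 1: Choose any feasible $y^0$. Let $\Lambda$ be one plus the sum of the absolute values of the entries of $\nabla^2q$.

Step 2: Repeatedly replace $y$ by the Euclidean projection of $y-\nabla F_\theta(y)/\Lambda$ onto the feasible set.

Step 3: Return $p(x,q(y))$.

Let $n\ge8$ be even, let $E$ be the edge set of the complete graph on $n$ nodes, and put $d=|E|$. For $\|\theta\|_1<1$, consider

$$\min_{x\in\{0,1\}^E}\ \sum_{i=1}^n\big(x(\delta(i))-1\big)^2+\theta^Tx.$$

Up to a constant, this is a subclass of (1) with fixed $Q$. Its optimal solutions are the minimum-weight perfect matchings. Let $P$ be the perfect matching polytope.

**Theorem 5.1.** *The polytope $P$ has an efficient solvable reformulation of the form (7). The numbers of variables and constraints, and the numerators and denominators of the fixed coefficients, are bounded by a polynomial in $n$. For $\|\theta\|_1<1$ and $0<\varepsilon\le1$, Algorithm 1 returns a point $p\in P$ with $\theta^Tp\le V(\theta)+\varepsilon$ after at most*

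$$\operatorname{poly}(n)\,\big(F_\theta(y^0)-V(\theta)\big)\,\varepsilon^{-4}$$

*iterations. Every convex reformulation of $P$ has size $2^{\Omega(n)}$.*

**Proof.** The last statement follows from Theorem 2.3 and Rothvoss's bound $\operatorname{xc}(P)=2^{\Omega(n)}$ [14].

By Edmonds [6], linear optimization over $P$ takes polynomial time, and we may take

$$X=\{x\ge0:\ x(\delta(i))=1\text{ for all }i\},\qquad g_U(x)=x(\delta(U))-1,$$

where $|U|$ is odd and $3\le|U|\le n-3$. Let $\bar x_e=1/(n-1)$. Then $g_U(\bar x)\ge1$, condition (4) holds with $H=n^2$, and $f\le1$ on $X$.

We turn the flow description of the tangent cones [19] into a switched system. Orient the edges arbitrarily. The polytope $\Omega$ consists of $x\in X$, $s\in[0,1]$ and, for each edge $e$, a flow $w^e\in[-2,2]^E$ of some value $\tau_e\in[0,2]$ between the ends of $e$. The functions $\ell_j$ are

$$\tfrac12(1+s-\tau_e),\qquad\tfrac12(\pm w^e_{e'}-x_{e'}-s\bar x_{e'})\qquad(e,e'\in E).$$

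They are at most one on $\Omega$. For a perfect matching $v$, the set $J_v$ contains the first function for each $e\in v$. It contains the second pair for each $e\in v$ and each $e'\notin v\setminus\{e\}$.

To prove (S1), let $s=f(x)$ and $e\in v$. Give capacity two to the edges of $v\setminus\{e\}$, and capacity $x_{e'}+s\bar x_{e'}\le 2$ to every other edge $e'$. Consider a cut separating the ends of $e$. If it contains another edge of $v$, its capacity is at least $2\ge1+s$. Otherwise its sides are odd, and its capacity is at least $1+s$ because $p(x,s)\in P$. So a flow of value $1+s$ exists. For $e\notin v$, use the zero flow.

To prove (S2), let $g_U(v)=0$, and let $e$ be the only edge of $v$ in $\delta(U)$. Then

$$1+s-2\sigma\le\tau_e\le x(\delta(U))+s\,\bar x(\delta(U))+2d\sigma.$$

Since $g_U(\bar x)\ge1$, this gives $-g_U(x)/g_U(\bar x)\le s+2(d+1)\sigma$. So $M=2(d+1)$ works.

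The quantities $1/h$, $N$, $\Gamma$, $K$, $C$ and $\Lambda$ are now all polynomial in $n$, and the coefficient bounds follow from the construction. Theorem 4.4 gives solvability, and $y_v=y(v,0)$ is computed as before.

All variables other than $z$ are bounded by two in absolute value. The point $y'$ in (8) therefore satisfies $\|y'-y\|_2\le D$ for some $D=\operatorname{poly}(n)\ge1$. Suppose $F_\theta(y)-V(\theta)\ge\varepsilon$, and put $\gamma=\varepsilon^2/(4C)$. The next iterate $y^+$ minimizes the quadratic upper model of $F_\theta$ with curvature $\Lambda$. Comparing it with the segment from $y$ to $y'$ gives

$$F_\theta(y^+)-F_\theta(y)\le\min_{0\le\lambda\le1}\Big(-\lambda\gamma+\tfrac12\Lambda D^2\lambda^2\Big)=-\frac{\gamma^2}{2\Lambda D^2}.$$

The objective never increases along the iterates, so the iteration bound follows. Finally, $q(y)\ge f(x)$ and (5) show that the returned point lies in $P$ and has value at most $F_\theta(y)$. $\square$

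Two more examples show the reach and the limits of the characterization.

**Example 1.** Take two matroids with polynomial-time independence tests. The edges of a matroid independence polytope have directions $e_i$ or $e_i-e_j$, where the $e_i$ are unit vectors. Generators of its tangent cones can therefore be listed in polynomial time. The polytope of common independent sets is the intersection of the two independence polytopes [16], so its tangent cones are intersections of two such cones. By Theorem 3.1, weighted matroid intersection has an efficient solvable reformulation.

**Example 2.** Add the origin to the perfect matching polytope and take the convex hull. Linear optimization still takes polynomial time. However, the tangent cone at the origin has the perfect matching polytope as a section. By Theorem 2.3 and [14], every solvable reformulation has size $2^{\Omega(n)}$. Thus polynomial-time solvability does not imply the Tangent Cone Condition.

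**Remark 2.** Program (7) contains a circuit built from an optimization algorithm for $P$. This circuit reads only $x$ and never the data $\theta$. The theorems determine what quadratic reformulations can express. They do not give a faster matching algorithm.

## 6. Conclusion

We have characterized the families of 0-1 polytopes, given with one vertex, that admit efficient exact quadratic reformulations with affine data and only optimal KKT points. The size of a convex reformulation is governed by the polytope, and the existence of an efficient solvable one is governed by its tangent cones. Matching shows that the difference can be exponential, which supports the proposal of [18] to seek solvable classes through nonconvex reformulation. The same criterion rules out small solvable reformulations of the general problem (1).

One case is left open. When the data also enter the Hessian, our lower bounds concern KKT points and do not extend to local minimizers. We do not know whether (1) has a polynomial-size reformulation, in the sense of Definition 2.1, whose local minimizers are all global.
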